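\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OV}{\mathsf{OV}}
\newcommand{\curv}{\operatorname{curv}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Xb}{\bar X}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}[thm]{Question}
\numberwithin{equation}{section}

\title{Algorithmic Contiguity from Hardness of Recovery:\\
a Search-to-Decision Reduction for Spiked Wigner Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

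\begin{abstract}
We prove that detection and weak recovery have the same computational threshold in the spiked Wigner model, for every fixed rank and every centered, isotropic, finitely supported prior. This family contains the Gaussian limit of the stochastic block model, as well as sparse PCA at constant sparsity. Any test that distinguishes the planted law from pure noise at signal strength $\theta<1$, even with only a one-sided guarantee, can be turned into an estimator with constant overlap at any $\theta'>\theta$. The reduction is black-box, runs in polynomial time and uses no conjecture. Mutual algorithmic contiguity in the sense of \cite{Li25} therefore follows from the hardness of weak recovery alone.

The main ingredient is a resolvent identity. It shows that, below the spectral threshold, any correlation of an estimator with the signal can be expressed through second derivatives along single rows of the input. These derivatives yield a new estimator whose overlap is about the square root of the old one.
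\end{abstract}

\tableofcontents

\section{Introduction}

Community detection is the problem of finding a hidden partition from noisy pairwise observations. In the stochastic block model $\mathcal S(n,\frac\lambda n;k,\epsilon)$, it is conjectured to be computationally hard below the Kesten--Stigum threshold $\epsilon^2\lambda=1$ \cite{DKMZ11}. When the average degree $\lambda$ is large, the standard proxy for the normalized adjacency matrix is a low-rank matrix in Gaussian noise. We work with the following general form of that model.

\begin{defn}[Spiked Wigner model]\label{def-model}
Fix $r\ge1$ and a finitely supported law $\mu$ on $\R^r$ with mean zero and identity covariance. Let $X\in\R^{n\times r}$ have independent rows $x_1,\dots,x_n\sim\mu$. Let $W$ be a symmetric matrix with zero diagonal whose entries above the diagonal are standard Gaussians, independent of each other and of $X$. A sample at $(n,\theta)$ is the symmetric matrix $Y$ with zero diagonal and
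\[
Y_{uv}=\tfrac{\theta}{\sqrt n}\langle x_u,x_v\rangle+W_{uv}\,,\qquad u\ne v\,.
\]
We write $\Pb_\theta$ for this model and $\Qb$ for the law of $W$.
\end{defn}

\begin{defn}[Gaussian block model]
This is the case where $r=k-1$ and $\mu$ is uniform on the vertices of a regular simplex. Then $\langle x_u,x_v\rangle$ equals $k-1$ within a community and $-1$ across communities, and $\theta^2$ plays the role of $\epsilon^2\lambda$.
\end{defn}

Sparse PCA is the case where $r=1$ and $\mu$ has a large atom at zero. In all these models there are two basic problems. \emph{Detection} asks to tell $\Pb_\theta$ from $\Qb$, and \emph{weak recovery} asks for a vector having constant correlation with the columns of $X$. The known picture is as follows.
\begin{itemize}
\item For $\theta>1$, the top eigenvalue and eigenvector of $Y$ solve both problems \cite{BN11}.
\item If $k$ is large or $\mu$ is sparse enough, both problems remain statistically solvable on an interval of values $\theta<1$ \cite{BMV+18,EKJ20}. No efficient algorithm is known there, and message passing and low-degree polynomials give evidence of hardness \cite{LKZ15,KWB22}.
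\end{itemize}

To compare such problems, Li \cite{Li25} introduced \emph{algorithmic contiguity}, which means that there is no efficient one-sided test. Assuming the low-degree conjecture, he proved it in both directions for block models of large degree below the Kesten--Stigum threshold. He also used it to pass from hardness of detection to hardness of recovery; see also \cite{DHSS25,Li26}. This leaves two gaps. The low-degree conjecture has counterexamples \cite{BHJK25,Mao26}, so an assumption about the model itself is preferable. Moreover, these reductions only turn estimators into tests. They do not exclude an efficient test that notices the signal at some $\theta<1$ while no efficient algorithm can find it.

\begin{question}
\begin{enumerate}
\item[(1)] Does an efficient test below the spectral threshold yield an efficient estimator?
\item[(2)] Does algorithmic contiguity follow from the hardness of weak recovery alone?
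\end{enumerate}
\end{question}

We answer both questions positively for the models of Definition~\ref{def-model}.

\begin{thm}[Informal; see Theorem~\ref{thm-main}]\label{thm-informal}
For every prior $\mu$ there is a single threshold $\theta_c\le1$ with the following properties.
\begin{enumerate}
\item[(1)] For $\theta>\theta_c$, polynomial-time algorithms achieve weak recovery, and achieve strong detection with type-I error $e^{-\Omega(n)}$.
\item[(2)] For $\theta<\theta_c$, no polynomial-time algorithm achieves weak recovery or a one-sided test in either direction, and none estimates $XX^\top$ with correlation $\omega(n^{-1/2})$.
\end{enumerate}
\end{thm}

\begin{remark}
The scale $n^{-1/2}$ is optimal, since $Y$ itself attains it. The theorem does not locate $\theta_c$, which is conjectured to equal $1$. It shows that the detection, contiguity and recovery forms of this conjecture are equivalent. The proof uses Gaussian noise and is not claimed for Bernoulli observations. We have not optimized the polynomial overhead, whose degree is large.
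\end{remark}

\subsection{Key challenges and innovations}

A test returns one bit, whereas weak recovery produces order $n$ bits of information about $X$. A hybrid argument turns a test into an estimator of $XX^\top$, but its correlation is only a large multiple of $n^{-1/2}$. Below the spectral threshold, message passing started from such a weak estimate multiplies its correlation by about $\theta<1$ at each step. One can try to run this step backwards by differentiating the estimator along a row of $Y$. Each such step gains a factor $1/\theta$ and costs polynomially many calls, so this route leads to time $n^{\Theta(\log n)}$. We obtain polynomial time as follows.
\begin{enumerate}
\item[(1)] We replace the signal by $\Phi=((1+\theta^2)I-\theta Y/\sqrt n)X$. For $\theta<1$ the matrix in brackets has a bounded inverse, so estimating $X$ is equivalent to estimating $\Phi$. The $u$-th row of $\Phi$ is essentially uncorrelated with all affine functions of the $u$-th row of $Y$. Hence one matrix inversion accounts for all the linear steps, and only second derivatives remain.
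\item[(2)] A second derivative raises the order of an estimated tensor by at least one, at a constant-factor loss in correlation. After boundedly many steps we reach a tensor of high order with correlation $n^{-1/2}$. Contracting it with held-out data gives a vector with overlap $n^{-1/40}$.
\item[(3)] We then improve the overlap from $t$ to $t^{3/4}$ in each of $O(\log\log n)$ rounds. We cannot afford $n^{\Omega(1)}$ calls in every round, and so we cannot compute even one gradient accurately. However, the matrix formed by all $n$ row gradients can be estimated in \emph{operator norm} with $(t^{-1}\log n)^{O(1)}$ calls. Its leading singular space contains the better estimator.
\end{enumerate}

\subsection{Comparison to related work}

Without computational constraints, the detection and recovery thresholds were shown to agree by El Alaoui, Krzakala and Jordan \cite{EKJ20} for rank one, and by Mossel, Sly and Sohn \cite{MSS24} for sparse block models. Those proofs work with the posterior and do not give efficient reductions. Our row-by-row expansion is an algorithmic counterpart of the cavity method used in \cite{EKJ20}. Search-to-decision reductions are known for planted clique \cite{HS24} and for noisy linear equations (see \cite{BTV26}). We know of none for the spiked Wigner model.

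The closest computational result is due to Nagda and Wein \cite{NW26}, building on \cite{NR25,MW25}. They show that a test beating the best linear spectral statistic can be boosted to a strong test. Our theorem continues from a strong test to an estimator; see Remark~\ref{rmk-NW}.

Several tools are borrowed. Gaussian cloning appears in \cite{BBH18}, and validation on held-out data in \cite{DHSS25}. Lemma~\ref{lem-amp} is a quantitative form of the amplification by correlated reruns in \cite{NR25,NW26}. The matrix in (1) is the dense analogue of the Bethe Hessian \cite{SKZ14}. Finding relevant directions from averaged outer products of gradients is a classical idea in regression \cite{Sam93}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|T\|=(\E|T|^2)^{1/2}$. Let $\avg_u=\frac1n\sum_{u\in[n]}$ and $B=\max\{|x|:x\in\operatorname{supp}\mu\}$. Put
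\[
\Xb=X/\sqrt n\,,\qquad \Gamma=\Xb\Xb^\top=S+\Delta\,,
\]
where $\Delta$ is the diagonal part of $\Gamma$. Thus $Y=\theta\sqrt n\,S+W$, $|\Xb|\le B$, $|\Delta|\le B^2/\sqrt n$ and $\|\Delta\|_\op\le B^2/n$. The overlap of a unit vector $z$ is $\OV(z)=z^\top\Gamma z=|\Xb^\top z|^2$. For $\alpha\in[r]^j$, let $\Xb^\alpha$ be the tensor product of the columns $\alpha_1,\dots,\alpha_j$ of $\Xb$.

Let $\Xb_{-u}$ be $\Xb$ with row $u$ set to zero, and let $Y_{-u}$ be $Y$ with row and column $u$ removed. We regard row $u$ of $Y$ as a vector in $\{y\in\R^n:y_u=0\}$. In that space, $w$ is a standard Gaussian vector and $\nabla_u$ is the gradient. The matrix $Y^{u\gets y}$ is $Y$ with row and column $u$ replaced by $y$.

Constants $C,c>0$ depend only on $\mu$, on the fixed signal strengths in the statement at hand, and on the order of the tensors involved. They never depend on an algorithm. Throughout, $n$ is sufficiently large.

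\subsection{Organization of this paper}

Section~\ref{sec-main} states the main theorem and reduces it to two propositions. Section~\ref{sec-res} contains the resolvent identity. Sections~\ref{sec-small} and~\ref{sec-boost} prove the two propositions. Standard Gaussian facts are collected in Appendix~\ref{app-prelim}, and Appendix~\ref{app-amp} proves the amplification lemma.

\section{Inference tasks and algorithmic contiguity}\label{sec-main}

Algorithms are randomized and know $\mu$ and $\theta$. We allow exact real arithmetic, exact sampling of Gaussian and discrete variables, and symmetric eigendecomposition in polynomial time. Fix a nondecreasing function $\mathsf T(n)\ge1$, and call an algorithm \emph{efficient} if it runs in time $\mathsf T(n)n^{O(1)}$. The choice $\mathsf T=1$ gives polynomial time.

\begin{defn}\label{def-tasks}
We consider five tasks at signal strength $\theta$. In (c)--(e) the output is a bit $f$.
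\begin{enumerate}
\item[(a)] Weak recovery: output a unit vector $z$ with $\Pb_\theta(\OV(z)\ge\delta)\to1$ for a fixed $\delta>0$.
\item[(b)] Nontrivial estimation: output a matrix $M$ with $|M|\le1$ and $\sqrt n\,\E_{\Pb_\theta}\langle M,\Gamma\rangle\to\infty$.
\item[(c)] Strong detection: $\Qb(f=1)\to0$ and $\Pb_\theta(f=1)\to1$.
\item[(d)] $\Qb$-based one-sided testing: $\Qb(f=1)\to0$ and $\Pb_\theta(f=1)=\Omega(1)$.
\item[(e)] $\Pb_\theta$-based one-sided testing: $\Pb_\theta(f=1)\to0$ and $\Qb(f=1)=\Omega(1)$.
\end{enumerate}
Following \cite{Li25}, the two laws are \emph{mutually algorithmically contiguous} if neither (d) nor (e) has an efficient solution.
\end{defn}

\begin{thm}\label{thm-main}
Let $0<\theta<1$ and $\theta'>\theta$. If one of the tasks (a)--(e) has an efficient solution at $\theta$, then all of them have efficient solutions at $\theta'$. The test in (c) can be taken to have $\Qb(f=1)\le e^{-\Omega(n)}$. If the assumption holds only along an infinite set of sizes, then so does the conclusion.
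\end{thm}

Since (a) is solvable for $\theta>1$, the five tasks have a common threshold $\theta_c\le1$. This gives Theorem~\ref{thm-informal}. We also obtain a Gaussian counterpart of \cite[Theorem~4.1]{Li25} that does not use the low-degree conjecture.

\begin{cor}
Fix $K$, priors $\mu_1,\dots,\mu_K$ and $0<\theta_i<\theta_i'\le1$. Suppose that for each $i$, no efficient algorithm achieves weak recovery for $(\mu_i,\theta_i')$ along an infinite set of sizes. Let $\Pb$ be the law of $K$ independent samples with parameters $(\mu_i,\theta_i)$. Then for every efficient test $f$,
\[
\Pb(f=1)\to0\quad\Longleftrightarrow\quad\Qb^{\otimes K}(f=1)\to0\,.
\]
In particular, any two such planted laws are mutually algorithmically contiguous.
\end{cor}
\begin{proof}
For $K=1$, a failure of either implication solves (d) or (e) along a subsequence, contrary to Theorem~\ref{thm-main}. For general $K$, replace one factor at a time and let the test sample the other factors itself.
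\end{proof}

\begin{remark}\label{rmk-NW}
Let $r=1$ and $d_n\to\infty$. By \cite[Theorem~1.3]{NW26}, a test at $\theta<1$ whose power at some level exceeds that of the optimal linear spectral statistic by a constant yields strong detection at any larger signal strength. The overhead is $n^{O(d_n)}$. That paper retains the diagonal and normalizes the spike by $|X|^2$. Given $X$, this changes the mean of $Y$ by $O(1)$ in Euclidean norm, in probability. Their planted law is therefore mutually contiguous with ours, once ours is given a pure-noise diagonal, and strong tests transfer. By Theorem~\ref{thm-main}, beating linear spectral statistics yields weak recovery with overhead $n^{O(d_n)}$.
\end{remark}

The proof passes through estimators with small overlap and small success probability.

\begin{defn}
A \emph{$(t,p)$-estimator at $(n,\theta)$} outputs a unit vector $z$ with $\Pb_\theta(\OV(z)\ge t)\ge p$. Given $\theta^+$, we say that an inequality holds \emph{modulo recovery} if there are a constant $A$ and an efficient algorithm with the following property. For each large $n$, either the inequality holds at $n$, or the algorithm is an $(n^{-1/40},n^{-A})$-estimator at $(n,\theta^+)$.
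\end{defn}

Finitely many inequalities that hold modulo recovery do so simultaneously, since we can run one of the corresponding algorithms chosen at random.

\begin{proposition}\label{prop-small}
Let $0<\theta<\theta^+<1$. There is a constant $C_*$ such that, for every efficient matrix $M$ with $|M|\le1$, every efficient test $f$ and every fixed $\zeta\in(0,1)$, modulo recovery,
\begin{align}
|\E_{\Pb_\theta}\langle M,\Gamma\rangle|&\le C_*n^{-1/2}\,,\label{eq-est}\\
\Pb_\theta(f=1)\log(1/\zeta)&\le C_*+\log\big(1+\Qb(f=1)/\zeta\big)\,.\label{eq-test}
\end{align}
\end{proposition}

\begin{proposition}\label{prop-boost}
Let $0<\theta^+<1$ and $\theta'>\theta^+$. If an efficient algorithm is an $(n^{-1/40},n^{-A})$-estimator at $(n,\theta^+)$ for all large $n$, then weak recovery at $\theta'$ has an efficient solution. The same holds along infinite sets of sizes.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
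Choose $\theta<\theta_1<\theta^+<\theta_2<\min\{\theta',1\}$. Task (a) implies (b) by taking $M=zz^\top$, and (c) implies (d). A solution of (b) violates \eqref{eq-est}. A solution of (d) violates \eqref{eq-test} for small $\zeta$.

Now let $f$ solve (e), with $\Qb(f=1)\ge b>0$. Put $1+\eta=(\theta_1/\theta)^2$, where we may assume $\eta\le1$. On input $Y$, run $f$ on $m$ matrices $(Y+\sqrt\eta\,W_i)/\sqrt{1+\eta}$ with independent $W_i\sim\Qb$. Output $1$ if all runs return $0$. For fixed $m$, this happens with probability $1-o(1)$ under $\Pb_{\theta_1}$. Under $\Qb$ it has probability at most $s^{\eta/3}/b+(1-s)^m$ for any $s\in(0,1)$, by Lemma~\ref{lem-borell}. Suitable constants $s$ and $m$ make this smaller than any given $\zeta$. Hence \eqref{eq-test} is violated at $\theta_1$.

In every case, Propositions~\ref{prop-small} and~\ref{prop-boost} give weak recovery at $\theta_2$, with some overlap $\delta$. By Lemma~\ref{lem-clone}, a sample at $\theta'$ splits into a sample at $\theta_2$ and a held-out sample $Y^h$ at some $\theta_h>0$. Computing $z$ from the first solves (a) and (b). Given $X$ and $z$, the statistic $z^\top Y^hz$ is Gaussian with variance at most $2$. Its mean is $0$ under the null law and $\theta_h\sqrt n\,\OV(z)-o(1)$ under the planted law. Thresholding it at $\theta_h\delta\sqrt n/2$ solves (c) with type-I error $e^{-\Omega(n)}$. This test solves (d), and its complement solves (e).
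\end{proof}

\section{A resolvent identity}\label{sec-res}

In this section $\theta$ ranges over a fixed compact subinterval of $(0,1)$ with right endpoint $\theta_{\max}$. Put $c_0=(1-\theta_{\max})^2/2$ and
\[
H=(1+\theta^2)I-\theta Y/\sqrt n\,,\qquad\Phi=HX\,.
\]
Let $R=H^{-1}$ if $\lambda_{\max}(Y)\le(2+c_0)\sqrt n$, and $R=0$ otherwise. In the first case $H\succeq((1-\theta)^2-c_0)I\succeq c_0I$. By Lemma~\ref{lem-edge},
\begin{equation}\label{eq-res}
\|R\|_\op\le C\quad\text{always},\qquad\Pb_\theta(X=R\Phi)\ge1-e^{-cn}\,.
\end{equation}

Let $F$ be a bounded real function of $\Xb_{-u}$, $Y$ and independent random coins. The index $u$ may be one of these coins. Thus $F$ sees $x_u$ only through $Y$. With $w$ independent of everything else, define
\[
\Psi_F(a)=\E\,F\big(Y^{u\gets w+\Xb_{-u}a}\big)\quad(a\in\R^r)\,,\qquad
\curv(F)=\sup_{|a|\le B}|\nabla^2\Psi_F(a)|\,.
\]
The function $\Psi_F$ is smooth, and $\E[F\mid x_u]=\Psi_F(\theta x_u)$.

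\begin{lemma}\label{lem-curv}
The $u$-th row $\Phi_u$ of $\Phi$ satisfies $\E|\Phi_u|^4\le C$, and
\begin{align}
|\E[F\Phi_u]|&\le C\curv(F)+Cn^{-1/2}\|F\|\,,\label{eq-curv1}\\
|\E F-\Psi_F(0)|&\le C\curv(F)\,.\label{eq-curv2}
\end{align}
\end{lemma}
\begin{proof}
Write row $u$ of $Y$ as $y=\theta\Xb_{-u}x_u+w$. Then
\[
\Phi_u=(1+\theta^2)x_u-\theta\Xb_{-u}^\top y
=x_u-\theta\Xb_{-u}^\top w+\theta^2\big(I-\Xb_{-u}^\top\Xb_{-u}\big)x_u\,.
\]
This gives the moment bound. The last term has $L^2$ norm at most $Cn^{-1/2}$. By Gaussian integration by parts, the other two terms contribute
\[
\E_{x\sim\mu}\big[x\,\Psi_F(\theta x)-\theta\nabla\Psi_F(\theta x)\big]
\]
to $\E[F\Phi_u]$. Since $\E x=0$ and $\E xx^\top=I$, this expression vanishes if $\Psi_F$ is replaced by an affine function. Subtracting the first-order Taylor polynomial at $0$ proves \eqref{eq-curv1}. The expression $\E\Psi_F(\theta x)-\Psi_F(0)$ also vanishes on affine functions, which proves \eqref{eq-curv2}.
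\end{proof}

\section{From detection to polynomially small overlap}\label{sec-small}

This section proves Proposition~\ref{prop-small}. Fix $0<\theta<\theta^+<1$ and let $Y\sim\Pb_\theta$. An \emph{efficient tensor of order $j$} is an efficient algorithm whose output $T(Y)\in(\R^n)^{\otimes j}$ satisfies $|T|\le n^{O(1)}$ on every input. The main step is the following estimate.

\begin{proposition}\label{prop-tensor}
For every fixed $j\ge1$, every efficient tensor $T$ of order $j$ and every $\alpha\in[r]^j$, modulo recovery,
\[
|\E\langle T,\Xb^\alpha\rangle|\le Cn^{-1/2}\|T\|+Cn^{-2}\,.
\]
\end{proposition}

We prove it first for large $j$, and then by downward induction.

\subsection{Tensors of high order}

\begin{lemma}\label{lem-high}
If $T$ is an efficient tensor of order $j\ge80$, then modulo recovery,
\[
\sum_{\alpha\in[r]^j}\E\langle T,\Xb^\alpha\rangle^2\le Cn^{-1}\|T\|^2+n^{-4}\,.
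\]
\end{lemma}
\begin{proof}
Put $t_0=n^{-1/40}$. For a matrix $M$, let $(\lambda_i,z_i)$ be an orthonormal eigendecomposition of its symmetric part. Since $\sum_i\OV(z_i)=|\Xb|^2\le B^2$, Cauchy--Schwarz gives
\[
|\langle M,\Gamma\rangle|=\Big|\sum_i\lambda_i\OV(z_i)\Big|\le B|M|\max_i\OV(z_i)^{1/2}\,.
\]
Consequently,
\begin{equation}\label{eq-slice}
\max_i\OV(z_i)<t_0\quad\Longrightarrow\quad\langle M,S\rangle^2\le Ct_0|M|^2\,.
\end{equation}

Split a sample at $\theta^+$ into $Y$ and held-out samples $Y^1,\dots,Y^j$ at a constant strength $\theta_h>0$. Then $\widehat S_i=Y^i/(\theta_h\sqrt n)$ has conditional mean $S$. Let $U=(T\otimes T)/|T|$, with $U=0$ if $T=0$. Pair the $i$-th indices of the two factors, so that $U$ has $j$ matrix slots. We have
\begin{equation}\label{eq-U}
|U|=|T|\,,\qquad\sum_\alpha\langle T,\Xb^\alpha\rangle^2=|T|\,\langle U,\Gamma^{\otimes j}\rangle\,.
\end{equation}
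For $I\subset[j]$, let $U_I$ be obtained by contracting slot $i$ with $\widehat S_i$ for every $i\in I$. A \emph{slice} of $U_I$ in a slot $i\notin I$ is a matrix obtained by fixing all indices in the other remaining slots.

Consider the estimator that picks $I$, $i$, a slice, and an eigenvector of its symmetric part, all at random. Let $\mathcal B$ be the event that some choice has overlap at least $t_0$. There are $n^{O(1)}$ choices. So unless this is a $(t_0,n^{-A})$-estimator, $\mathcal B$ has probability at most $n^{O(1)-A}$. Assume that this bound holds.

Averaging over the noise in $Y^i$ and summing over the slices $M$ in slot $i$ gives
\[
\|U_{I\cup\{i\}}\|^2\le\E\sum_M\langle M,S\rangle^2+\frac{2\|U_I\|^2}{\theta_h^2n}\le Ct_0\|U_I\|^2+n^{O(1)-A/2}\,.
\]
Here we used \eqref{eq-slice} outside $\mathcal B$. On $\mathcal B$ we used Cauchy--Schwarz and $\E|U_I|^4\le n^{O(1)}$. The $O(1)$ exponents do not depend on $A$. It follows that $\|U_I\|\le Ct_0^{|I|/2}\|T\|+n^{O(1)-A/4}$.

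By Jensen's inequality, the same bound holds if each $\widehat S_i$ is replaced by $S$. Expand $\Gamma^{\otimes j}=(S+\Delta)^{\otimes j}$ and use $|\Delta|\le Ct_0^{1/2}$. This gives
\[
\big\|\langle U,\Gamma^{\otimes j}\rangle\big\|\le Ct_0^{j/2}\|T\|+n^{O(1)-A/4}\,.
\]
Since $t_0^{j/2}\le1/n$, the lemma follows from \eqref{eq-U} and Cauchy--Schwarz when $A$ is large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-tensor}}

\begin{lemma}\label{lem-taylor}
Let $j\ge0$ and suppose that Proposition~\ref{prop-tensor} holds for all orders at least $j+2$. Let $T$ be an efficient tensor of order $j$ whose coins include an index $u$, and whose entries vanish whenever one of their indices equals $u$. Put $\|T\|_0=\|T(Y^{u\gets w})\|$. Then, modulo recovery,
\[
\curv\big(\langle T,\Xb^\alpha\rangle\big)\le Cn^{-1/2}\|T\|_0+Cn^{-2}\,.
\]
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_{\langle T,\Xb^\alpha\rangle}$, and abbreviate $T(Y^{u\gets y})$ to $T(y)$. Let $\mathrm{He}_i(w)$ be the $i$-th Hermite tensor, that is, the $i$-th derivative of $m\mapsto e^{\langle m,w\rangle-|m|^2/2}$ at $m=0$. With $w'$ an independent copy of $w$, define
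\[
T_i=\E_w\big[T(w)\otimes\mathrm{He}_i(w)\big]\quad(2\le i<80)\,,\qquad
T_{80}=\E_{w'}\Big[T\big(\tfrac{w+w'}{\sqrt2}\big)\otimes\mathrm{He}_{80}(w')\Big]\,.
\]
For $T_{80}$ we regard $w$ as an additional coin. Bessel's inequality gives $\|T_i\|\le\sqrt{i!}\,\|T\|_0$ and $|T_i|\le n^{O(1)}$ for $2\le i\le80$.

Each $T_i$ is within $n^{-3}$ in $L^2$ of an efficient tensor: average polynomially many samples, and project onto a ball of polynomial radius that contains $T_i$. We may therefore apply our estimates to $T_i$ at an additive cost $Cn^{-3}$.

For $2\le i<80$ and $\beta\in[r]^i$ we have $\partial_\beta\Psi(0)=\E\langle T_i,\Xb^\alpha\otimes\Xb^\beta\rangle$. By assumption, this is at most $Cn^{-1/2}\|T\|_0+Cn^{-2}$ in absolute value.

For the derivatives of order $80$, note that $T_{80}$ is the $80$th derivative in $w$ of $\E_{w'}T((w+w')/\sqrt2)$. Shifting the row by $\Xb_{-u}a$ amounts to shifting $w$ by $m=\sqrt2\,\Xb_{-u}a$. Hence, for $\beta\in[r]^{80}$,
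\[
\partial_\beta\Psi(a)=2^{40}\,\E\Big[e^{\langle m,w\rangle-|m|^2/2}\,\langle T_{80},\Xb^\alpha\otimes\Xb^\beta\rangle\Big]\,.
\]
For $|a|\le B$, the exponential has second moment at most $e^{2B^4}$. Cauchy--Schwarz and Lemma~\ref{lem-high} give the same bound as before, uniformly in $|a|\le B$. Taylor's formula for $\nabla^2\Psi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-tensor}]
Lemma~\ref{lem-high} covers $j\ge80$. Let $j<80$ and assume the claim for all larger orders. Write $\alpha=(\alpha_1,\alpha')$. Let $T'$ be obtained by applying $R$ to the first index of $T$, and let $T'_u$ be its subtensor with first index $u$. By \eqref{eq-res}, $\|T'\|\le C\|T\|$ and
\[
\E\langle T,\Xb^\alpha\rangle=\avg_u\E\big[\Phi_{u,\alpha_1}\langle\sqrt n\,T'_u,\Xb^{\alpha'}\rangle\big]+O(n^{-2})\,.
\]
Choose $u$ uniformly, and let $T''$ be $\sqrt n\,T'_u$ with all entries having an index $u$ set to zero. This is an efficient tensor of order $j-1$, and $\|T''\|\le\|T'\|$. Deleting those entries amounts to replacing $\Xb^{\alpha'}$ by $(\Xb_{-u})^{\alpha'}$, and these two tensors differ by at most $Cn^{-1/2}$. Thus
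\[
|\E\langle T,\Xb^\alpha\rangle|\le\big|\E\big[\Phi_{u,\alpha_1}\langle T'',\Xb^{\alpha'}\rangle\big]\big|+Cn^{-1/2}\|T\|+Cn^{-2}\,.
\]
Now apply \eqref{eq-curv1} and Lemma~\ref{lem-taylor}. The latter needs only the orders at least $(j-1)+2=j+1$. Finally, $\|T''\|_0\le C\|T''\|$ by Lemma~\ref{lem-row}(i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop-small}}

Inequality \eqref{eq-est} follows from the case $j=2$ of Proposition~\ref{prop-tensor}, since $\Gamma=\sum_{\alpha\in[r]}\Xb^{(\alpha,\alpha)}$.

We turn to \eqref{eq-test}. For $0\le u\le n$, let $F_u(Y)-\zeta$ be the probability that $f$ returns $1$ after all entries of $Y$ outside $[u]\times[u]$ are replaced by fresh null entries. Thus $F_0=\zeta+\Qb(f=1)$, and $F_n-\zeta$ is the acceptance probability on input $Y$. Put
\[
\varphi_u=\sqrt{F_u/F_{u-1}}-1\,.
\]
Let $\E_0$ denote expectation when row $u$ is replaced by $w$. Averaging $F_u$ over $w$ gives $F_{u-1}$. So $\E_0(1+\varphi_u)^2=1$, that is, $\E_0\varphi_u=-\frac12\E_0\varphi_u^2$.

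Choose $u$ uniformly. Since $\zeta\le F_u\le2$, sampling approximates $\varphi_u$ by an efficient tensor of order $0$, within $n^{-3}$ in $L^2$ on every input. Put $s^2=\avg_u\E_0\varphi_u^2$. By \eqref{eq-curv2} and Lemma~\ref{lem-taylor}, modulo recovery,
\[
\avg_u\E\varphi_u\le-\tfrac12s^2+Cn^{-1/2}s+Cn^{-2}\le C/n\,.
\]
As $\log(F_u/F_{u-1})\le2\varphi_u$, summing over $u$ gives $\E\log F_n-\log F_0\le C$. By concavity, $\log(\zeta+p)\ge\log\zeta+p\log(1+1/\zeta)$ for $p\in[0,1]$. Taking $p=F_n-\zeta$ proves \eqref{eq-test}. \qed

\section{From polynomially small overlap to weak recovery}\label{sec-boost}

Proposition~\ref{prop-boost} is proved by alternating two lemmas. In both, $\theta$ ranges over a fixed compact subinterval of $(0,1)$, and
\begin{equation}\label{eq-range}
1/\log n\le\eta\le1/6\,,\qquad t\ge n^{-1/30}\,.
\end{equation}
Each lemma uses polynomial additional time per call to the given estimator.

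\begin{lemma}\label{lem-double}
There is a constant $\delta_0>0$ such that, for $t\le\delta_0$, any $(t,\frac12)$-estimator at $(n,\theta)$ yields a $(2t^{3/4},t^2)$-estimator at $(n,(1+3\eta)\theta)$ using at most $(t^{-1}\log n)^C$ calls.
\end{lemma}

\begin{lemma}\label{lem-amp}
Fix $A$, and let $p\ge n^{-A}$ and $1/n\le\beta\le\frac12$. Any $(t,p)$-estimator at $(n,\theta)$ yields a $(t/2,1-\beta)$-estimator at $(\lceil(1+\eta)n\rceil,(1+3\eta)\theta)$ using at most $(p\beta)^{-C/\eta}$ calls.
\end{lemma}

Lemma~\ref{lem-amp} is proved in Appendix~\ref{app-amp}.

\begin{proof}[Proof of Proposition~\ref{prop-boost}]
Choose $\eta_0\in(0,1/6)$ with $e^{21\eta_0}\theta^+<\min\{\theta',1\}$, and put $\eta_j=\eta_0/j^2$ for $j\ge1$. For input size $N$, start from the given estimator at size $n=\lfloor e^{-8\eta_0}N\rfloor$. Every large $n$ arises in this way.

Lemma~\ref{lem-amp} with $\eta=\eta_0$ and $\beta=\frac12$ gives a $(t_1,\frac12)$-estimator with $t_1=n^{-1/40}/2$. As long as $t_j\le\delta_0$, apply Lemma~\ref{lem-double} and then Lemma~\ref{lem-amp}, with $\eta=\eta_j$ and $\beta=\frac12$. This gives a $(t_{j+1},\frac12)$-estimator with $t_{j+1}=t_j^{3/4}$. There are $O(\log\log n)$ rounds, so \eqref{eq-range} holds throughout. A last application of Lemma~\ref{lem-amp}, with $\eta=\eta_0$ and $\beta=1/n$, gives a $(\delta_0/2,1-1/n)$-estimator.

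The first and last steps each use $n^{O(1)}$ calls. The numbers of calls in the intermediate rounds multiply, and the logarithm of their product is at most
\[
C\sum_j\Big(\log\log n+\frac{j^2}{\eta_0}\log\frac1{t_j}\Big)
\le C(\log\log n)^2+\frac{C\log n}{\eta_0}\sum_{j\ge1}j^2\big(\tfrac34\big)^j=O(\log n)\,.
\]
So the final estimator is efficient.

In total, the signal strength is multiplied by at most $e^{16\eta_0}$ and the size by at most $e^{8\eta_0}$. The final size $n'$ thus lies in $[n,N]$. A principal $n'\times n'$ submatrix of a sample at $(N,\theta')$ has signal strength $\theta'\sqrt{n'/N}\ge e^{16\eta_0}\theta^+$. We lower it to the required value by Lemma~\ref{lem-clone}, run the estimator, and pad its output with zeros. Padding multiplies the overlap by $n'/N=\Omega(1)$.
\end{proof}

The rest of this section proves Lemma~\ref{lem-double}.

\subsection{The matrix of row gradients}

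Put
\[
\rho=(1+\eta)^{-1/2}\,,\qquad L=t^{-4}\,,\qquad\tau=\eta t^4\,.
\]
Split the input into a sample $Y^+$ at $\theta/\rho$ and two held-out samples $Y^1,Y^2$ at $\theta\sqrt\eta$. For a fresh $W'\sim\Qb$, the matrix $Y=\rho(Y^++\sqrt\eta\,W')$ is a sample at $\theta$. Let $z=z(Y)$ be the output of the given estimator, and set
\[
e=\Xb^\top z\in\R^r\,,\qquad\bar t=\E|e|^2\ge t/2\,,\qquad h=\sqrt n\,R(Y)z\,.
\]
Let $g$ be $h$ with each coordinate clipped to $[-L,L]$, and put $G_u=g_ue$. Always $|e|\le B$ and $\avg_ug_u^2\le\avg_uh_u^2\le C$.

Write $\E'$ for expectation over $W'$ and the coins of the estimator, and put $\widetilde G_u=\E'G_u$. This is a smooth function of $Y^+$, and all gradients below are taken in $Y^+$. For $\alpha\in[r]$ define the $n\times n$ matrix
\[
J_\alpha=n^{-1/2}\,\E'\big[e_\alpha\diag(g)W'\big]\,.
\]
By Gaussian integration by parts, row $u$ of $J_\alpha$ equals $\sqrt{\eta/n}\;\nabla_u\widetilde G_{u,\alpha}$. Stack the $J_\alpha$ into an $rn\times n$ matrix $J$. Bessel's inequality for the first two Hermite tensors of $W'$ gives the pointwise bounds
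\begin{equation}\label{eq-bessel}
|G_u|\le CL\,,\qquad|\nabla_u\widetilde G_u|\le CL\eta^{-1/2}\,,\qquad|J|\le C\,,\qquad|\nabla J|\le C\eta^{-1/2}\,,
\end{equation}
where $\nabla$ is the gradient in all entries of $Y^+$ above the diagonal.

For a given $u$, a superscript ``$-$'' means that $e$ is replaced by $\Xb_{-u}^\top z$. This changes $e$ by at most $B/\sqrt n$, and all the quantities above are linear in $e$. Therefore the differences $G_u-G_u^-$, $\nabla_u(\widetilde G_u-\widetilde G_u^-)$, $J-J^-$ and $\nabla(J-J^-)$ satisfy \eqref{eq-bessel} with an extra factor $n^{-1/2}$.

Define
\[
\Sigma=J^\top J\,,\qquad V=\Sigma(\Sigma+\tau I)^{-1}\Xb\,.
\]
Thus $V$ is a soft projection of the signal onto the leading singular space of $J$, and $|V|\le B$. Since $\Xb-V=\tau(\Sigma+\tau I)^{-1}\Xb$ and $\tau^2\lambda/(\lambda+\tau)^2\le\tau$ for $\lambda\ge0$,
\begin{equation}\label{eq-light}
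\avg_u\big|(\Xb-V)^\top\nabla_u\widetilde G_u\big|^2=\eta^{-1}|J(\Xb-V)|^2\le B^2\tau/\eta=B^2t^4\,.
\end{equation}

Let $V^{(u)}$ be the value of $V$ after $x_u$ and row $u$ of $Y^+$ are resampled, conditionally on $(\Xb_{-u},Y^+_{-u})$. It has the same law as $V$.

\begin{lemma}\label{lem-stable}
We have $\avg_u\E|V-V^{(u)}|^2\le C/(\tau^2\eta n)$.
\end{lemma}
\begin{proof}
Define $J^{(u)}$ and $\Sigma^{(u)}$ in the same way. The formula for a difference of inverses and the bound $|J|\le C$ give
\[
|V-V^{(u)}|\le B\tau^{-1}\|\Sigma-\Sigma^{(u)}\|_\op+2Bn^{-1/2}\le C\tau^{-1}|J-J^{(u)}|+2Bn^{-1/2}\,.
\]
Given $(\Xb_{-u},Y^+_{-u})$, the matrix $J^-$ is a function of row $u$ alone. By Lemma~\ref{lem-row}(iii),
\[
\E|J-J^{(u)}|^2\le C\,\E|\nabla_uJ^-|^2+C/n\le C\,\E|\nabla_uJ|^2+C/(\eta n)\,.
\]
Each entry of $Y^+$ lies in two rows, so $\sum_u|\nabla_uJ|^2=2|\nabla J|^2\le C/\eta$. Averaging over $u$ proves the claim.
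\end{proof}

\subsection{The leading singular space has larger overlap}

\begin{lemma}\label{lem-heavy}
If $\delta_0$ is small enough, then $\Pb(|V|^2\ge c\sqrt t\,)\ge ct$.
\end{lemma}
\begin{proof}
On the event $X=R\Phi$ we have $e=\avg_uh_u\Phi_u$, and hence $|e|^2=\avg_uh_u\langle e,\Phi_u\rangle$. At most a fraction $C/L^2$ of the coordinates of $h$ are clipped. H\"older's inequality and $\E|\Phi_u|^4\le C$ therefore give $\E\avg_u|h_u-g_u||\Phi_u|\le CL^{-1/2}=Ct^2$. Now replace $G_u$ by $G_u^-$ and apply \eqref{eq-curv1}. Since $L/\sqrt n\le t^2$, we obtain
\begin{equation}\label{eq-tbar}
\bar t\le C\sum_{\alpha\in[r]}\avg_u\curv(G^-_{u,\alpha})+Ct^2\,.
\end{equation}

Fix $u$ and $\alpha$, and condition on $(\Xb_{-u},Y^+_{-u},V^{(u)})$. Including $V^{(u)}$ does not change the conditional law of row $u$ of $Y^+$. Regard $F=\widetilde G^-_{u,\alpha}$ as a function of that row, and put $\psi(m)=\E_wF(w+m)$. Shifting the row of $Y^+$ by $m$ shifts the row of $Y$ by $\rho m$, so
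\[
\Psi_{G^-_{u,\alpha}}(a)=\E\,\psi(\Xb_{-u}a/\rho)\,.
\]
Let $\xi,\xi'$ be two columns of $\Xb_{-u}$. Let $v,v'$ be the corresponding columns of $V^{(u)}$, with coordinate $u$ set to zero. Directional derivatives satisfy
\[
\partial_\xi\partial_{\xi'}=\partial_v\partial_{v'}+\partial_{v'}\partial_{\xi-v}+\partial_\xi\partial_{\xi'-v'}\,.
\]
Apply Lemma~\ref{lem-row}(i) and (ii) to $F$ for the first term, and to $\partial_{\xi-v}F$ and $\partial_{\xi'-v'}F$ for the other two. For $|m|\le2B^2$ this gives
\[
|\partial_\xi\partial_{\xi'}\psi(m)|\le C|V^{(u)}|^2\|F\|_*+C\big\|(\Xb-V^{(u)})^\top\nabla_uF\big\|_*\,,
\]
where $\|\cdot\|_*$ is the conditional $L^2$ norm.

We take expectations and average over $u$. Since $\avg_u\E|G_u^-|^2\le C\bar t+CL^2/n\le C\bar t$, the first term contributes at most $C(\bar t\,\E|V|^4)^{1/2}$. By \eqref{eq-light}, Lemma~\ref{lem-stable} and \eqref{eq-bessel}, the second contributes at most
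\[
Ct^2+\frac{CL}{\sqrt\eta}\cdot\frac1{\tau\sqrt{\eta n}}+\frac{CL}{\sqrt{\eta n}}
\le Ct^2+\frac{C}{t^8\eta^2\sqrt n}\le Ct^2\,,
\]
where the last step uses \eqref{eq-range}. Thus \eqref{eq-tbar} becomes
\[
\bar t\le C\big(\bar t\;\E|V|^4\big)^{1/2}+Ct^2\,.
\]
The constants here do not depend on $\eta$. For small $\delta_0$ the last term is at most $\bar t/2$, so $\E|V|^4\ge ct$. The lemma follows because $|V|\le B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-double}}

It remains to find the leading singular space without knowing $X$. Put $\kappa=\tau t$ and $m=\lceil L^2\kappa^{-2}\log^2n\rceil\le(t^{-1}\log n)^C$. The new estimator proceeds as follows.
\begin{enumerate}
\item[(1)] For $i\le m$, draw $W_i'\sim\Qb$ and compute $z^i$ and $g^i$ from $\rho(Y^++\sqrt\eta\,W_i')$, using independent coins. Put $K_i=n^{-1/2}\diag(g^i)W_i'$.
\item[(2)] Form the symmetric matrix
\[
\widehat\Sigma=\frac1{m^2}\sum_{i,j\le m}\frac{(z^i)^\top Y^1z^j}{\theta\sqrt{\eta n}}\,K_i^\top K_j\,.
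\]
Let $\Pi$ be the projection onto its eigenvectors with eigenvalue at least $2\kappa$.
\item[(3)] Output a unit vector $\widehat z$ in the range of $\Pi$ that maximizes $\widehat z^\top Y^2\widehat z$. If $\Pi=0$, output any unit vector.
\end{enumerate}
All estimates in the next two paragraphs hold outside an event of probability at most $1/n$.

Let $e^i=\Xb^\top z^i$ and $\widehat J_\alpha=\frac1m\sum_ie^i_\alpha K_i$. Given $(X,Y^+)$, the summands are independent with mean $J_\alpha$. We have $\|K_i\|_\op\le3L$ unless $\|W_i'\|_\op>3\sqrt n$. That event has exponentially small probability and makes an exponentially small contribution to the mean. By the matrix Bernstein inequality \eqref{eq-bern},
\[
\|\widehat J_\alpha-J_\alpha\|_\op\le CL\sqrt{\log n/m}=o(\kappa)\,.
\]
The noise in $Y^1$ is independent of $X$ and the $z^i$. So each scalar coefficient in step (2) is within $n^{-1/2}\log^2n$ of $\langle e^i,e^j\rangle$. Hence, by \eqref{eq-range},
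\[
\Big\|\widehat\Sigma-\sum_\alpha\widehat J_\alpha^\top\widehat J_\alpha\Big\|_\op\le9L^2n^{-1/2}\log^2n=o(\kappa)\,.
\]
Together with $|J|\le C$, these bounds give $\|\widehat\Sigma-\Sigma\|_\op\le\kappa$. It follows that $\operatorname{rank}\Pi\le\operatorname{tr}\Sigma/\kappa\le C/\kappa$ and $\|\Sigma(I-\Pi)\|_\op\le3\kappa$. Therefore
\[
|V|\le|\Pi\Xb|+3B\kappa/\tau=|\Pi\Xb|+3Bt\,.
\]

The noise in $Y^2$ is independent of $(X,\Pi)$. A net argument on the range of $\Pi$ gives
\[
\Big\|\frac{\Pi Y^2\Pi}{\theta\sqrt{\eta n}}-\Pi\Gamma\Pi\Big\|_\op\le\frac{C(\kappa^{-1/2}+\log n)}{\sqrt{\eta n}}+\frac{B^2}n\le t\,.
\]
Thus $\OV(\widehat z)\ge\|\Pi\Xb\|_\op^2-2t\ge|\Pi\Xb|^2/r-2t$.

By Lemma~\ref{lem-heavy}, we conclude that $\OV(\widehat z)\ge c\sqrt t$ with probability at least $ct-1/n$. For small $\delta_0$ these two quantities exceed $2t^{3/4}$ and $t^2$, respectively. \qed

\appendix

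\section{Preliminary results in Gaussian space}\label{app-prelim}

We use the matrix Bernstein inequality \cite{Tro12} in the following form. If $A_1,\dots,A_m$ are i.i.d.\ $n\times n$ matrices with $\|A_i\|_\op\le L$ and $m\ge\log n$, then with probability at least $1-n^{-2}$,
\begin{equation}\label{eq-bern}
\Big\|\frac1m\sum_iA_i-\E A_1\Big\|_\op\le CL\sqrt{\log n/m}\,.
\end{equation}

\begin{lemma}[Gaussian cloning]\label{lem-clone}
If $\sum_{i\le m}\theta_i^2\le\theta^2$, a sample at $\theta$ can be split in polynomial time into samples at $\theta_1,\dots,\theta_m$ with the same $X$ and independent noise. A null input gives independent null outputs.
\end{lemma}
\begin{proof}
Append $m$ independent null matrices to $Y$. Mix these $m+1$ matrices by an orthogonal matrix whose first column begins with $\theta_1/\theta,\dots,\theta_m/\theta$, and keep the first $m$ outputs.
\end{proof}

\begin{lemma}\label{lem-edge}
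Fix $\theta_{\max}<1$ and $c_0>0$. For all $0\le\theta\le\theta_{\max}$, we have $\Pb_\theta(\lambda_{\max}(Y)>(2+c_0)\sqrt n)\le e^{-cn}$.
\end{lemma}
\begin{proof}
Let $\theta_0=(1+\theta_{\max})/2$. By Hoeffding's inequality, outside an exponentially unlikely event we have $\theta S\preceq\theta\Gamma\preceq\theta_0\Pi_X$ for a projection $\Pi_X$ of rank $r$. Complete $W$ to a GOE matrix $\overline W$ by adding an independent diagonal. This diagonal has operator norm at most $c_0\sqrt n/2$, again with exponentially high probability. The law of $\lambda_{\max}(\overline W/\sqrt n+\theta_0\Pi_X)$ does not depend on $\Pi_X$, and it converges to $2$ because $\theta_0<1$ \cite{BN11}. Gaussian concentration gives the exponential rate.
\end{proof}

\begin{lemma}\label{lem-borell}
Let $Z,Z'$ be independent standard Gaussian vectors, let $0<\eta\le1$, and let $F$ take values in $[0,1]$. Put $\widetilde F(Z)=\E_{Z'}F\big((Z+\sqrt\eta\,Z')/\sqrt{1+\eta}\big)$. Then $\Pb(\widetilde F<s)\le s^{\eta/3}/\E F$ for $0<s<1$.
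\end{lemma}
\begin{proof}
Borell's reverse hypercontractive inequality \cite{Bor82} states that $\|\widetilde F\|_{L^{q'}}\ge\|F\|_{L^q}$ whenever $q'<q<1$ and $(1+\eta)^{-1}\le(1-q)/(1-q')$. Take $q=-q'=\eta/(2+\eta)\ge\eta/3$. Then $\E\widetilde F^{-q}\le1/\E F^q\le1/\E F$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem-row}
Consider a sample at $\theta\le2$, conditioned on $(\Xb_{-u},Y_{-u})$. Let $F$ be a bounded vector-valued function of row $u$. Let $\|F\|_*$ be its conditional $L^2$ norm, let $\|F\|_\circ^2=\E_w|F(w)|^2$, and put $\psi(m)=\E_wF(w+m)$.
\begin{enumerate}
\item[(i)] $\|F\|_\circ\le C\|F\|_*$.
\item[(ii)] If $|m|\le2B^2$ and $i\in\{0,1,2\}$, then $|\partial_{\xi_1}\cdots\partial_{\xi_i}\psi(m)|\le C|\xi_1|\cdots|\xi_i|\,\|F\|_\circ$.
\item[(iii)] If $F$ is smooth with bounded gradient, its conditional variance is at most $C\|\nabla_uF\|_*^2$.
\end{enumerate}
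\end{lemma}
\begin{proof}
Put $m_x=\theta\Xb_{-u}x$, so that $|m_x|\le2B^2$ and $\E_{x\sim\mu}m_x=0$. The density of the row with respect to the law of $w$ is $\E_xe^{\langle m_x,y\rangle-|m_x|^2/2}$. By Jensen's inequality it is at least $e^{-2B^4}$, which proves (i).

For (ii), differentiate $\psi(m)=\E_w[F(w)e^{\langle m,w\rangle-|m|^2/2}]$ and apply Cauchy--Schwarz.

For (iii), decompose the variance according to $x_u$. The mean variance given $x_u$ is at most $\|\nabla_uF\|_*^2$, by the Gaussian Poincar\'e inequality. The conditional means satisfy
\[
|\psi(m_x)-\psi(0)|\le\sup_{0\le s\le1}\big|\E_w\partial_{m_x}F(w+sm_x)\big|\le C\|\nabla_uF\|_*
\]
by (ii) with $i=0$ and (i).
\end{proof}

\section{Supplementary proofs}\label{app-amp}

\subsection{Proof of Lemma~\ref{lem-amp}}

Let $N=\lceil(1+\eta)n\rceil\le(1+2\eta)n$. Since $(1+\eta)(1+2\eta)+\eta\le(1+3\eta)^2$, we can split the input into a held-out sample $Y^h$ at $\theta\sqrt\eta$ and a sample $Y^+$ whose principal $n\times n$ submatrices have strength $\theta\sqrt{1+\eta}$.

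A \emph{trial} chooses a uniform injection $\iota:[n]\to[N]$ and a fresh null matrix $W'$. It runs the estimator on $(Y^+[\iota]+\sqrt\eta\,W')/\sqrt{1+\eta}$, where $Y^+[\iota]$ is the submatrix selected by $\iota$, and pads the output with zeros. If the run succeeds, the padded vector has overlap at least $tn/N\ge3t/4$. We first bound from below the success probability of a trial given $(X,Y^+)$.

\emph{The labels.} Let $\ell=|\operatorname{supp}\mu|$ and view $\mu$ as a vector in $\R^\ell$. We may assume that the estimator first permutes the indices at random. Its success probability given the signal is then a function $p(\mathbf c)$ of the vector $\mathbf c\in\mathbb N^\ell$ of label counts. Let $\pi_m$ be the multinomial law of the counts of $m$ labels. Call $\mathbf c$ \emph{good} if
\[
p(\mathbf c)\ge p/4\qquad\text{and}\qquad\|\mathbf c-n\mu\|_\infty\le\sqrt{n\log(8\ell/p)}\,.
\]
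By Hoeffding's inequality, the good vectors have $\pi_n$-mass at least $p/2$. Also, with probability at least $1-\beta/4$, the count vector $\mathbf c'$ of all $N$ labels satisfies $\|\mathbf c'-N\mu\|_\infty\le\sqrt{N\log(8\ell/\beta)}$. Fix such an $X$.

Stirling's formula gives, for every count vector $\mathbf d$ with total $m$,
\[
c\,m^{-(\ell-1)/2}\exp\big(-C|\mathbf d-m\mu|^2/m\big)\le\pi_m(\mathbf d)\le Cm^{-(\ell-1)/2}\,.
\]
For good $\mathbf c$, the vector $\mathbf c'-\mathbf c$ is within $C\sqrt{n\log(1/(p\beta))}=o(\eta n)$ of $(N-n)\mu$. In particular it is nonnegative. The probability that $\iota$ selects the counts $\mathbf c$ is therefore
\[
\frac{\pi_n(\mathbf c)\,\pi_{N-n}(\mathbf c'-\mathbf c)}{\pi_N(\mathbf c')}\ge\pi_n(\mathbf c)\,(p\beta)^{C/\eta}\,.
\]
Summing over good $\mathbf c$, the injection selects good counts with probability at least $(p\beta)^{C/\eta}$.

\emph{The noise.} Fix an injection with good counts and put $s=(p\beta/32)^{3/\eta}$. Apply Lemma~\ref{lem-borell} to the noise in $Y^+[\iota]$. Except with probability $\beta/8$ over $Y^+$, the run succeeds with conditional probability at least $s$. By Markov's inequality, except with probability $\beta/4$ over $Y^+$, this holds for at least half of the injections with good counts.

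Hence, outside an event of probability $\beta/2$ for $(X,Y^+)$, each trial succeeds with conditional probability at least $(p\beta)^{C/\eta}$. With a larger $C$, at least one of $(p\beta)^{-C/\eta}$ independent trials succeeds, except with a further probability $\beta/4$.

\emph{Selection.} Output the candidate $z$ that maximizes $z^\top Y^hz/(\theta\sqrt{\eta N})$. Given $X$ and the candidates, each score equals $\OV(z)+O(1/n)$ plus a centered Gaussian of variance at most $C/(\eta n)$. There are at most $\exp(O(\log^2n))$ candidates. So all scores are within $n^{-1/3}$ of the overlaps, except with probability at most $\beta/4$. The output then has overlap at least $3t/4-2n^{-1/3}\ge t/2$. \qed

\end{document}
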